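\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The boundary of the numerical range]{Sharp cubic bounds for the boundary of the numerical range of a monic matrix polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

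\begin{abstract}
The numerical range of a monic $n\times n$ matrix polynomial of degree $d$ is locally H\"older continuous in the coefficients with exponent $1/d$, whatever the size $n$. We show that its boundary behaves very differently. Contrary to a recent assertion, the boundary is discontinuous already for $n=d=2$. It does satisfy a one-sided H\"older estimate, and for every fixed $d\ge2$ the best exponent valid for all polynomials of size $n$ has exact order $n^{-3}$. In the worst case the boundary is therefore much more sensitive than the eigenvalues.

For every fixed $d\ge2$ we also prove that the largest number of holes of the numerical range, and the largest number of acute corners of its complement, have exact order $n^3$ as $n\to\infty$. All the extremal examples come from one family of monic quadratic matrix polynomials.
\end{abstract}

\keywords{Matrix polynomial; numerical range; boundary; H\"older exponent; holes; linear matrix inequality; \L ojasiewicz inequality}
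\subjclass[2020]{15A60; 15A22; 14P10; 47A55}

\maketitle

\section{Introduction}

Denote by $\cM(n,d)$ the set of \emph{monic matrix polynomials}
\[
P(\lambda):=I\lambda^d+A_{d-1}\lambda^{d-1}+\cdots+A_0,\qquad A_j\in\CC^{n\times n}.
\]
The \emph{numerical range} of $P$ is
\[
W(P):=\{\lambda\in\CC \mid \xi^*P(\lambda)\xi=0 \text{ for some unit vector } \xi\in\CC^n\}.
\]
It is a compact set which contains the eigenvalues of $P$, and it is convex when $d=1$.

We need three definitions. The set-valued map $\partial W$ is \emph{lower H\"older continuous of degree $\alpha$} at $P$ if there is $c>0$ such that
\begin{equation}\label{eq:lower}
\partial W(P)\subset\partial W(Q)+c\|P-Q\|^\alpha\,\BB\quad\text{for all } Q\in\cM(n,d)\text{ close to }P.
\end{equation}
A \emph{hole} of $W(P)$ is a bounded component of $\CC\setminus W(P)$. A \emph{notch} is an acute corner of the complement. Precisely, it is a point $\lambda_*\in\partial W(P)$ such that, within a small disc about $\lambda_*$, the set $\CC\setminus W(P)$ contains an open sector with vertex $\lambda_*$ and lies in a sector with the same vertex and opening less than $\pi/2$. The boundary has no tangent line at a notch, since it approaches $\lambda_*$ on both sides of the inner sector.

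Li and Rodman \cite{LR} showed that $W(P)$ has at most $d$ components. Its boundary was studied by Maroulas and Psarrakos \cite{MP} and by Chien, Nakazato and Psarrakos \cite{CNP}. The work closest to ours is that of Le, Lee, Lim and Pham \cite{LLLP}. The proofs of their Theorems~3.5 and~3.12 show that the spectrum and the numerical range are locally H\"older continuous in the coefficients, with exponents $1/(nd)$ and $1/d$. Their Corollary~3.13 asserts that $\partial W$ is H\"older continuous too. Their Remark~3.14(ii) bounds the number of nondifferentiable points of $\partial W$, in a semialgebraic family, by an unspecified integer.

Neither the bound on the components nor the exponent $1/d$ involves $n$. This suggests the question treated here: \textit{how unstable, and how complicated, can $\partial W(P)$ be when the degree is fixed and the size grows?} We measure this by
\begin{itemize}
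\item the supremum $\beta(n,d)$ of the $\alpha$ for which $\partial W$ is lower H\"older continuous of degree $\alpha$ at every $P\in\cM(n,d)$;
\item the largest number $h(n,d)$ of holes of $W(P)$, for $P\in\cM(n,d)$;
\item the largest number $\nu(n,d)$ of notches of $W(P)$, for $P\in\cM(n,d)$.
\end{itemize}
The one-sided notion \eqref{eq:lower} is used because the two-sided assertion of \cite[Corollary~3.13]{LLLP} is false; see Example~\ref{ex:disc}.

Let $d\ge2$ and $n\ge39$, and put
\begin{equation}\label{eq:km}
k:=\lfloor d/2\rfloor,\qquad m:=\lfloor (n-21)/18\rfloor .
\end{equation}
We will prove that
\begin{gather*}
\frac1{9n^3(d+1)^3}\le\beta(n,d)\le\frac1{km^3},\\[2pt]
k\lfloor m^3/2\rfloor\le h(n,d)\le 3n^3d^2,\qquad km^3\le\nu(n,d)\le12n^3d^2 .
\end{gather*}
So for each fixed $d\ge2$ the numbers $1/\beta(n,d)$, $h(n,d)$ and $\nu(n,d)$ all have exact order $n^3$ as $n\to\infty$. For instance, a perturbation of size $\delta$ of a monic quadratic moves the numerical range by $O(\delta^{1/2})$ and the eigenvalues by $O(\delta^{1/(2n)})$, yet it can move the boundary by $c\,\delta^{1/m^3}$. Likewise, a monic quadratic has only $4n^2$ real parameters, yet its numerical range can have cubically many holes. We know of no earlier determination of the order of any of the three quantities.

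The main work lies in the examples, because the estimates valid for all $P$ come from established methods. The H\"older estimate combines \L ojasiewicz's gradient flow argument with an exponent of D'Acunto and Kurdyka \cite{DK}. We apply it to a determinant, since the exponents found by Dinh and Pham \cite{DP} for extreme eigenvalues of general symmetric polynomial matrices depend exponentially on the size. Holes and notches are counted through critical points, as in \cite{Milnor}.

The examples compose three rational functions of degree about $m$. This is modelled on the triangular systems which give large \L ojasiewicz exponents (see \cite{Kollar}). The difficulty is that the complement of $W(P)$ is described by a linear matrix inequality, hence by a convex condition, on a fixed cubic hypersurface, and that $P$ must be exactly monic. We first confine the solutions of the inequality to an arc of a circle, using three balls in $\RR^4$, and then perturb the arc. The perturbation is written as a Schur complement, which is a standard device; compare \cite{HMV}.

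Section~\ref{sec:prelim} collects the tools. The family of examples is built in Section~\ref{sec:family}. Section~\ref{sec:stab} contains the results on $\beta(n,d)$, and Section~\ref{sec:holes} those on holes and notches.

\begin{remark}
We do not determine the optimal constants, nor the joint dependence on $n$ and $d$. However, neither exponent in the bound $h(n,d)\le3n^3d^2$ can be lowered, because $h(n,d)$ has order $d^2$ as $d\to\infty$ for each fixed $n\ge3$ (Proposition~\ref{prop:degree}).
\end{remark}

\subsection*{Notation}
Vectors carry the Euclidean norm and matrices the operator norm. For $P,Q\in\cM(n,d)$, the number $\|P-Q\|$ is the largest norm of a coefficient of $P-Q$. We write $\Re A:=(A+A^*)/2$, and $A\succ0$ (resp.\ $A\succeq0$) if $A$ is positive definite (resp.\ semidefinite). The closed unit disc is $\BB$ and the unit circle is $\TT$.

\section{Preliminaries on numerical ranges and real polynomials}\label{sec:prelim}

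For $P\in\cM(n,d)$ consider the open set
\[
\cU(P):=\{(\lambda,\omega)\in\CC\times\TT\mid \Re(\omega P(\lambda))\succ0\}.
\]
The next lemma is a standard consequence of convexity.

\begin{lemma}\label{lem:proj}
The projection $(\lambda,\omega)\mapsto\lambda$ maps $\cU(P)$ onto $\CC\setminus W(P)$ and induces a bijection between the components of these two sets.
\end{lemma}

\begin{proof}
By the Toeplitz--Hausdorff theorem, the numerical range of the matrix $P(\lambda)$ is compact and convex. Hence it misses $0$ if and only if $\Re(\omega P(\lambda))\succ0$ for some $\omega\in\TT$. The $\omega\in\CC$ with this property form a convex cone not containing $0$, so the fibres of the projection are arcs. A continuous open surjection with connected fibres induces a bijection on components.
\end{proof}

\begin{remark}\label{rem:pad}
If we enlarge $P$ by diagonal entries equal to its $(1,1)$ entry, then $\cU(P+\delta I)$, and hence $W(P+\delta I)$, is unchanged for every $\delta\in\CC$. So the examples below extend to all larger sizes.
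\end{remark}

We will use two known results.

\begin{theorem}[D'Acunto--Kurdyka \cite{DK}]\label{thm:DK}
Let $g$ be a real polynomial of degree $D\ge2$ on $\RR^N$ with $g(0)=0$ and $\nabla g(0)=0$, and let $R\ge D(3D-3)^{N-1}$. Then there is $c>0$ such that $\|\nabla g\|\ge c|g|^{1-1/R}$ near $0$.
\end{theorem}

If $g(0)=0$ and $\nabla g(0)\neq0$, the same inequality holds trivially.

\begin{theorem}[Multihomogeneous B\'ezout bound; see \cite{MS}]\label{thm:bezout}
Three bihomogeneous equations of bidegree $(a,b)$ have at most $3a^2b$ isolated solutions in $\CC\mathbb P^2\times\CC\mathbb P^1$.
\end{theorem}

\section{A family of monic quadratic matrix polynomials}\label{sec:family}

\subsection{The passage from Hermitian pencils to matrix polynomials}

For $v=(w,x,y,z)\in\RR^4$ define the quadratic polynomials
\[
S:=1-\|v\|^2,\qquad U:=4w-5wy-4w^2-4x^2,\qquad V:=-2x(1-2y),
\]
and the piece of cubic hypersurface
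\[
H:=\{v\in\RR^4\mid wS=yU+zV,\ (w,x)\ne(0,0)\}.
\]
For $v\in H$ put
\[
\omega(v):=-(w+ix),\qquad \lambda(v):=\frac{1-2y+iz}{\omega(v)} .
\]
Finally, let $v^\infty:=(0,0,\frac12,0)$.

\begin{lemma}\label{lem:pencil}
Let $\cL(v)=L_0+wL_1+xL_2+yL_3+zL_4$, where the $L_j$ are Hermitian $n\times n$ matrices. Assume that $A:=\frac12\cL(v^\infty)\succ0$. Then there is $P\in\cM(n,2)$ such that
\[
\Re\big(\omega(v)P(\lambda(v))\big)=A^{-1/2}\cL(v)A^{-1/2}\quad\text{for all } v\in H.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(v)$ and $\lambda=\lambda(v)$. By definition,
\[
\Re(-\omega)=w,\qquad\Re(i\omega)=x,\qquad\Re(\omega\lambda)=1-2y,\qquad\Re(-i\omega\lambda)=z.
\]
Since $|\omega|^2\omega\lambda^2=\bar\omega(1-2y+iz)^2$, we also have
\begin{align*}
&(w^2+x^2)\big(\Re(\omega(\lambda^2-1))-4y\big)\\
&\qquad=-w\big((1-2y)^2-z^2\big)-2xz(1-2y)+(w-4y)(w^2+x^2)\\
&\qquad=-wS+yU+zV=0 .
\end{align*}
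Thus $\Re(\omega(\lambda^2-1))=4y$. It follows that the matrix polynomial
\[
P_0(t):=\Big(t+\frac{t^2-1}2\Big)L_0-L_1+iL_2+\frac{t^2-1}4L_3-itL_4
\]
satisfies $\Re(\omega P_0(\lambda))=\cL(v)$. Its leading coefficient is $\frac12L_0+\frac14L_3=A$, so we can take $P:=A^{-1/2}P_0A^{-1/2}$.
\end{proof}

At $(1,0,0,0)$ the polynomials $S,U,V$ vanish, and the gradient of $wS-yU-zV$ is $(-2,0,0,0)$. Near this point $H$ is therefore an analytic graph $w=w(x,y,z)$, and we use $(x,y,z)$ as coordinates on it. Up to terms of second order,
\begin{equation}\label{eq:chart}
w=1,\qquad\lambda=-1+2y+i(x-z),\qquad\arg(-\omega)=x .
\end{equation}
Consequently
\[
\Psi(x,y,z):=(\lambda,\omega/|\omega|)
\]
is a diffeomorphism from a neighbourhood of $0\in\RR^3$ onto a neighbourhood of $(-1,-1)$ in $\CC\times\TT$.

\begin{lemma}\label{lem:quot}
Let $\ell$ be one of the functions $x+l$, $y+l$, $z+l$, where $l\ge2$. Every real polynomial $q$ of degree at most $2$ which is close enough to $S$ satisfies
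\[
\frac q\ell=e_0-\frac{|e_1|^2+|e_2|^2}{\ell}
\]
for some real affine function $e_0$ and complex affine functions $e_1,e_2$ on $\RR^4$.
\end{lemma}

\begin{proof}
By symmetry let $\ell=x+l$. Division by $\ell$ gives $q=e_0\ell-\tilde q(w,y,z)$ with $e_0$ affine. For $q=S$ we get $\tilde q=l^2-1+w^2+y^2+z^2$, which is a positive definite quadratic form in $(1,w,y,z)$. The form stays positive definite for $q$ near $S$. It is then a sum of four squares of real affine functions, which we take as the real and imaginary parts of $e_1$ and $e_2$.
\end{proof}

\subsection{The construction}

Fix an integer $m\ge1$. Let $\Lambda$ be the set of the $3(m+1)$ functions $x+l$, $y+l$, $z+l$ with $l=2,\dots,m+2$, and put
\[
\kappa:=\sum_{\ell\in\Lambda}\frac1\ell .
\]
For $j=1,2,3$ let $(a_j,b_j):=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$ and
\[
S_j:=S+\epsilon(a_jy+b_jz),\qquad U_j:=U+\epsilon a_jw,\qquad V_j:=V+\epsilon b_jw .
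\]
Here $\epsilon\in(0,1)$ is fixed so small that Lemma~\ref{lem:quot} applies, for every $\ell\in\Lambda$, to all $q$ in a neighbourhood of each $S_j$. Observe that
\begin{equation}\label{eq:Sj}
wS_j=yU_j+zV_j\quad\text{on } H .
\end{equation}

Next fix $\rho\in(0,1)$ so small that $\Psi$ is a diffeomorphism on a neighbourhood of the cube $K:=[-\rho,\rho]^3$ and that, on $K$,
\begin{gather}
w\ge\tfrac12,\qquad \|(U_j,V_j)-\epsilon(a_j,b_j)\|\le\tfrac\epsilon4\quad(j=1,2,3),\label{eq:K1}\\
\|d\lambda-(i\,dx+2\,dy-i\,dz)\|\le\tfrac14 .\label{eq:K2}
\end{gather}
We regard $K$ as a subset of $H$ and write its points as $(x,\zeta)$ with $\zeta=(y,z)$. The function $\theta:=w/\kappa$ is analytic and positive on $K$.

The data of the construction are three real polynomials $p_1,p_2,p_3$ in one variable, of degree at most $m$. Put
\[
r_s(t):=\frac{p_s(t)}{(t+2)(t+3)\cdots(t+m+2)},\qquad s=1,2,3,
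\]
and
\[
\Phi_j:=\kappa S_j-r_1(x)U_j-r_2(y)V_j+r_3(z),\qquad \varphi:=\min\{\Phi_1,\Phi_2,\Phi_3\}.
\]

\begin{proposition}\label{prop:main}
There exist $\tau,c_0,C_0>0$ such that the following statements hold whenever all coefficients of $p_1,p_2,p_3$ have modulus at most $\tau$.
\begin{enumerate}
\item[(i)] There is $P\in\cM(18m+21,2)$ such that, at every point of $K$,
\[
\Re(\omega P(\lambda))\succ0\iff\varphi>0,\qquad \Re(\omega P(\lambda))\succeq0\iff\varphi\ge0,
\]
and $\Re(\omega P(\lambda))\neq0$. Moreover, there is $c_1>0$ such that, on $K$ and for all $\delta\ge0$,
\[
\Re\big(\omega(P(\lambda)+\delta I)\big)\succ0\ \Longrightarrow\ \varphi>c_1\delta .
\]
\item[(ii)] There is an analytic map $\gamma=(\gamma_1,\gamma_2)\colon[-\rho,\rho]\to[-\frac\rho2,\frac\rho2]^2$, independent of $p_3$, such that
\[
\gamma_1(x)=\theta(x,\gamma(x))\,r_1(x),\qquad\gamma_2(x)=\theta(x,\gamma(x))\,r_2(\gamma_1(x)).
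\]
\item[(iii)] The function $f(x):=r_3(\gamma_2(x))$ satisfies, on $K$,
\begin{equation}\label{eq:key}
f(x)-C_0\|\zeta-\gamma(x)\|\le\varphi(x,\zeta)\le f(x)-c_0\|\zeta-\gamma(x)\| .
\end{equation}
\item[(iv)] We have $\max|f|<c_0\rho/2$ and $\max\|\gamma'\|+c_0^{-1}\max|f'|\le1/12$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Expanding the $r_s$ in partial fractions, we can write
\[
\Phi_j=\sum_{\ell\in\Lambda}\frac{q_{j,\ell}}\ell ,
\]
where $q_{j,\ell}-S_j$ is a constant of size $O(\tau)$ times $U_j$, $V_j$ or $1$. For small $\tau$, Lemma~\ref{lem:quot} applies to every term. Hence
\[
\Phi_j=e-E^*\Delta^{-1}E,
\]
where $e$ is real affine, $E$ is a column of $6(m+1)$ complex affine functions, and $\Delta$ is the diagonal matrix in which each $\ell\in\Lambda$ occurs twice. In other words, $\Phi_j$ is the Schur complement of $\Delta$ in the Hermitian affine pencil
\[
\cL_j:=\begin{pmatrix}e&E^*\\E&\Delta\end{pmatrix}
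\]
of size $6m+7$. Let $\cL:=\cL_1\oplus\cL_2\oplus\cL_3$.

We have $\Delta\succ0$ on $K$ and at $v^\infty$. At these points $\cL\ne0$, and $\cL$ is positive definite (resp.\ semidefinite) if and only if $\varphi>0$ (resp.\ $\varphi\ge0$). Since $S_j(v^\infty)\ge\frac14$, we have $\varphi(v^\infty)>0$ for small $\tau$. Lemma~\ref{lem:pencil} now gives $P$.

If $\Re(\omega(P(\lambda)+\delta I))\succ0$, then $\cL\succ\delta wA\succeq c_1\delta I$, where $c_1$ is half the least eigenvalue of $A$. The number $\Phi_j$ is the minimum of $\xi^*\cL_j\xi$ over the vectors $\xi$ with first coordinate $1$. Therefore $\Phi_j>c_1\delta$.

(ii) Put $T_x(\zeta):=\theta(x,\zeta)\,(r_1(x),r_2(y))$. For small $\tau$, the map $T_x$ sends $[-\rho,\rho]^2$ into $[-\frac\rho2,\frac\rho2]^2$ and has Lipschitz constant at most $\frac12$. Let $\gamma(x)$ be its fixed point. By the implicit function theorem, $\gamma$ is analytic and $\max\|\gamma'\|=O(\tau)$. Furthermore,
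\begin{equation}\label{eq:contr}
\tfrac12\|\zeta-\gamma(x)\|\le\|\zeta-T_x(\zeta)\|\le\tfrac32\|\zeta-\gamma(x)\| .
\end{equation}

(iii) By \eqref{eq:Sj}, on $K$ we have
\[
\Phi_j=\langle(U_j,V_j),G\rangle+r_3(z),\qquad
G:=\Big(\frac y\theta-r_1(x),\frac z\theta-r_2(y)\Big)=\frac{\zeta-T_x(\zeta)}\theta .
\]
For at least one $j$ it holds that $\langle(a_j,b_j),G\rangle\le-\frac12\|G\|$. So \eqref{eq:K1} gives
\[
r_3(z)-\tfrac{5\epsilon}4\|G\|\le\varphi\le r_3(z)-\tfrac\epsilon4\|G\| .
\]
In view of \eqref{eq:contr}, there are constants $c_0,C>0$, depending only on $\epsilon$ and $\theta$, such that
\[
r_3(z)-C\|\zeta-\gamma(x)\|\le\varphi\le r_3(z)-2c_0\|\zeta-\gamma(x)\| .
\]
For small $\tau$ we have $|r_3'|\le c_0$ on $[-\rho,\rho]$, and so $|r_3(z)-f(x)|\le c_0\|\zeta-\gamma(x)\|$. This proves \eqref{eq:key} with $C_0:=C+c_0$.

(iv) The functions $f$, $f'$ and $\gamma'$ are uniformly $O(\tau)$, while $c_0$ and $\rho$ do not depend on $\tau$.
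\end{proof}

We call a real polynomial \emph{admissible} if its degree is at most $m$ and its coefficients have modulus at most $\tau$.

\subsection{The numerical range near a zero of $f$}

Proposition~\ref{prop:main} only concerns multipliers $\omega$ close to $-1$. Near a zero of $f$, no others matter.

\begin{lemma}\label{lem:tip}
Let $p_1,p_2,p_3$ be admissible. Let $x_*\in(-\rho,\rho)$ be a zero of $f$, and put $\lambda_*:=\lambda(x_*,\gamma(x_*))$.
\begin{enumerate}
\item[(i)] Every $(x,\zeta)\in K$ with $\varphi(x,\zeta)\ge0$ satisfies
\[
\|\zeta-\gamma(x_*)\|\le\tfrac1{12}|x-x_*|,\qquad
|\lambda(x,\zeta)-\lambda_*-i(x-x_*)|\le\tfrac12|x-x_*| .
\]
In particular, $|x-x_*|\le2|\lambda(x,\zeta)-\lambda_*|$.
\item[(ii)] We have $\lambda_*\in W(P)$.
\item[(iii)] If $|\mu-\lambda_*|$ and $\delta\ge0$ are small enough and $\mu\notin W(P+\delta I)$, then $\mu=\lambda(x,\zeta)$ for some $(x,\zeta)\in K$ with $\varphi(x,\zeta)>c_1\delta$.
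\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:key},
\[
\|\zeta-\gamma(x)\|\le c_0^{-1}f(x)\le c_0^{-1}\max|f'|\,|x-x_*|.
\]
The first inequality follows from Proposition~\ref{prop:main}(iv). By \eqref{eq:K2} we have $|\partial_x\lambda-i|\le\frac14$ and $\|\partial_\zeta\lambda\|\le3$ on the cube. Since $\frac14+\frac3{12}=\frac12$, the second inequality follows.

(ii) Let $\omega_*:=\omega(x_*,\gamma(x_*))$ and consider the convex cone
\[
\mathcal C:=\{\omega\in\CC\mid\Re(\omega P(\lambda_*))\succeq0\}.
\]
By \eqref{eq:key} we have $\varphi(x_*,\gamma(x_*))=0$. So the matrix $\Re(\omega_*P(\lambda_*))$ is positive semidefinite, singular and nonzero. Thus $\omega_*\in\mathcal C$ and $-\omega_*\notin\mathcal C$.

Suppose that $\omega\in\mathcal C\cap\TT$ is close to $\omega_*/|\omega_*|$. As $(x_*,\gamma(x_*))$ is interior to $K$, we have $(\lambda_*,\omega)=\Psi(x,\zeta)$ for a point of $K$, and $\varphi\ge0$ there. By (i), this point is $(x_*,\gamma(x_*))$. Hence the ray through $\omega_*$ is isolated among the rays of $\mathcal C$. By convexity, $\mathcal C$ equals this ray. So no matrix $\Re(\omega P(\lambda_*))$ is positive definite, and Lemma~\ref{lem:proj} gives $\lambda_*\in W(P)$.

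(iii) Choose $\omega\in\TT$ with $\Re(\omega(P(\mu)+\delta I))\succ0$. As $(\mu,\delta)\to(\lambda_*,0)$, every limit point of such $\omega$ lies in $\mathcal C\cap\TT=\{\omega_*/|\omega_*|\}$. Therefore $(\mu,\omega)\in\Psi(K)$ once $|\mu-\lambda_*|$ and $\delta$ are small enough. Now apply Proposition~\ref{prop:main}(i).
\end{proof}

\section{Stability of the boundary set-valued map}\label{sec:stab}

\subsection{The failure of continuity}

A perturbation can open a hole far from the original boundary.

\begin{example}\label{ex:disc}
For $u\in\CC$ let
\[
P_u(\lambda):=\begin{pmatrix}\lambda^2+u&2\lambda\\0&\lambda^2+u\end{pmatrix}.
\]
The numerical range of this matrix is the disc with centre $\lambda^2+u$ and radius $|\lambda|$. Hence
\[
W(P_u)=\{\lambda\in\CC\mid|\lambda^2+u|\le|\lambda|\}.
\]
In particular $\partial W(P_0)=\TT$. For $u\ne0$, the set $W(P_u)$ contains $\sqrt{-u}$ but not $0$, so it has a boundary point of modulus at most $|u|^{1/2}$. Therefore no inclusion $\partial W(P_u)\subset\partial W(P_0)+c|u|^\alpha\BB$ with $\alpha>0$ holds for all small $u$. This contradicts \cite[Corollary~3.13]{LLLP}. The H\"older continuity of $W$ itself, \cite[Theorem~3.12]{LLLP}, is not affected.
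\end{example}

\subsection{The lower H\"older continuity}

In this subsection $n,d\ge1$ are arbitrary and $R:=9n^3(d+1)^3$.

\begin{lemma}\label{lem:flow}
Let $P\in\cM(n,d)$. There exist $C,t_0>0$ with the following property. For every $\lambda\in\partial W(P)$ and every $t\in(0,t_0]$ there is $\lambda'\in\CC$ such that
\[
|\lambda'-\lambda|\le Ct^{1/R}\quad\text{and}\quad|\xi^*P(\lambda')\xi|\ge t\ \text{ for all unit vectors }\xi .
\]
\end{lemma}

\begin{proof}
The set $Z:=\overline{\cU(P)}\cap(\partial W(P)\times\TT)$ is compact, and by Lemma~\ref{lem:proj} it projects onto $\partial W(P)$. Fix $(\lambda_0,\omega_0)\in Z$. Near this point we use the coordinates $(\lambda,s)\in\CC\times\RR$, where $\omega=\omega_0(1+is)/|1+is|$. Put
\[
M(\lambda,s):=\Re\big(\omega_0(1+is)P(\lambda)\big),\qquad g:=\det M .
\]
Then $g$ is a nonzero real polynomial in three variables, of degree at most $n(d+1)$, and $g(\lambda_0,0)=0$. By Theorem~\ref{thm:DK}, there are $c,r>0$ such that $\|\nabla g\|\ge c|g|^{1-1/R}$ on the ball of radius $3r$ about $(\lambda_0,0)$.

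Let $\sigma>0$ satisfy $(R/c)\sigma^{1/R}<r$. Start from any point of the open ball of radius $r$ at which $M\succ0$, and follow the vector field $\nabla g/\|\nabla g\|$. Along the trajectory $g^{1/R}$ increases at rate at least $c/R$. So we reach a point $(\lambda',s')$ with $g\ge\sigma$ after a length of at most $(R/c)\sigma^{1/R}$, without leaving the ball of radius $2r$. The matrix $M$ stays positive definite, because its determinant does not vanish on the way. For every unit vector $\xi$ we obtain
\[
|\xi^*P(\lambda')\xi|\ge\frac{\xi^*M(\lambda',s')\xi}{|1+is'|}\ge\frac{\sigma}{|1+is'|\,\|M(\lambda',s')\|^{n-1}}\ge c'\sigma,
\]
where $c'>0$ depends only on $P$ and the ball.

Finitely many of the open balls of radius $r$ cover $Z$. Given $\lambda\in\partial W(P)$, choose a point of $Z$ above it and one of these balls containing that point. Start at a point of $\cU(P)$ in this ball, within distance $t^{1/R}$ of the chosen point, and take $\sigma:=t/c'$.
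\end{proof}

\begin{theorem}\label{thm:holder}
The map $\partial W$ is lower H\"older continuous of degree $1/R$ at every $P\in\cM(n,d)$. In particular,
\[
\beta(n,d)\ge\frac1{9n^3(d+1)^3}.
\]
\end{theorem}

\begin{proof}
Let $\delta:=\|P-Q\|>0$ be small. There is $C_1>0$, depending only on $P$, such that $\|P(\mu)-Q(\mu)\|\le C_1\delta$ for all $\mu\in W(P)+\BB$. Take any $\lambda\in\partial W(P)$. Lemma~\ref{lem:flow} with $t=2C_1\delta$ gives a point $\lambda'\notin W(Q)$ with $|\lambda'-\lambda|\le C(2C_1\delta)^{1/R}$.

On the other hand, $\xi^*P(\lambda)\xi=0$ for some unit vector $\xi$. As in \cite[Theorem~3.12]{LLLP}, the monic polynomial $\xi^*Q(\cdot)\xi$ has modulus at most $C_1\delta$ at $\lambda$, and so it has a root $\lambda''\in W(Q)$ with $|\lambda''-\lambda|\le(C_1\delta)^{1/d}$. The segment from $\lambda'$ to $\lambda''$ meets $\partial W(Q)$. Since $d\le R$, this proves \eqref{eq:lower} with $\alpha=1/R$.
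\end{proof}

\begin{remark}
Suppose that the coefficients of a monic $P_u$ are continuous semialgebraic functions of $u\in\CC^p$. They are locally H\"older continuous by \cite[Lemma~3.1]{LLLP}. So for each $\tilde u$ there are $c,\alpha>0$ with
\[
\partial W(P_{\tilde u})\subset\partial W(P_u)+c\|u-\tilde u\|^\alpha\BB\quad\text{for all $u$ near $\tilde u$}.
\]
This is a valid replacement for \cite[Corollary~3.13]{LLLP}.
\end{remark}

\subsection{The optimality of the order $n^{-3}$}

\begin{theorem}\label{thm:cusp}
Let $d\ge2$ and $n\ge39$, and let $k,m$ be given by \eqref{eq:km}. There exist $Q_0\in\cM(n,d)$ and $c>0$ such that $0\in\partial W(Q_0)$ and the polynomials $Q_\delta(\lambda):=Q_0(\lambda)+\delta\lambda^{d-2k}I$ satisfy
\[
\dist(0,\partial W(Q_\delta))\ge c\,\delta^{1/(km^3)}\quad\text{for all small }\delta>0 .
\]
In particular, $\beta(n,d)\le1/(km^3)$.
\end{theorem}

\begin{proof}
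By Remark~\ref{rem:pad}, it suffices to treat the size $18m+21$. Apply Proposition~\ref{prop:main} with $p_1(t)=p_2(t)=p_3(t)=\tau t^m$. Then $\gamma_1$, $\gamma_2$ and $f$ are equal to $x^m$, $x^{m^2}$ and $x^{m^3}$, respectively, times positive continuous functions. In particular $f(x)\le C|x|^{m^3}$ for some $C>0$, and Lemma~\ref{lem:tip} applies with $x_*=0$ and $\lambda_*=-1$.

By Lemma~\ref{lem:tip}(ii) we have $-1\in W(P)$. For $x>0$ we have $\varphi(x,\gamma(x))=f(x)>0$, and so $\lambda(x,\gamma(x))\notin W(P)$. Letting $x\to0$ gives $-1\in\partial W(P)$.

Now let $|\mu+1|$ and $\delta>0$ be small, and suppose that $\mu\notin W(P+\delta I)$. By Lemma~\ref{lem:tip}(iii), $\mu=\lambda(x,\zeta)$ with $\varphi(x,\zeta)>c_1\delta$. From \eqref{eq:key} and Lemma~\ref{lem:tip}(i) we get
\[
c_1\delta<f(x)\le C|x|^{m^3}\le C\big(2|\mu+1|\big)^{m^3}.
\]
Hence there is $c_2>0$ such that, for all small $\delta>0$, the set $W(P+\delta I)$ contains the disc with centre $-1$ and radius $c_2\delta^{1/m^3}$.

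Put $Q_0(\lambda):=\lambda^{d-2k}P(\lambda^k-1)$. Since $-1\in W(P)$, the set $W(Q_0)$ is the preimage of $W(P)$ under $\lambda\mapsto\lambda^k-1$. Thus $0\in\partial W(Q_0)$. Similarly, $W(Q_\delta)$ contains the preimage of $W(P+\delta I)$, and hence the disc with centre $0$ and radius $(c_2\delta^{1/m^3})^{1/k}$. The last assertion follows because $\|Q_\delta-Q_0\|=\delta$.
\end{proof}

\begin{remark}
If $n\ge183$, then $m\ge9$ and $m^3>3(18m+38)\ge3n$. As $k\ge d/3$, we get $km^3>nd$. For these $n$ and all $d\ge2$, the boundary therefore fails to satisfy even the exponent $1/(nd)$ which holds for the spectrum.
\end{remark}

\section{Holes and notches of numerical ranges}\label{sec:holes}

\subsection{The upper bounds}

Let $P\in\cM(n,d)$ and put $F(\lambda,\omega):=\det\Re(\omega P(\lambda))$. This function is positive on $\cU(P)$ and vanishes on $\partial\cU(P)$.

\begin{lemma}\label{lem:count}
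Let $L\colon\CC\to\RR$ be real linear. Let $O_1,\dots,O_q$ be disjoint nonempty bounded open subsets of $\CC\setminus W(P)$, and put $\cU_j:=\cU(P)\cap(O_j\times\TT)$. If
\[
\sup_{\cU_j}e^{L(\lambda)}F>\max_{\partial\cU_j}e^{L(\lambda)}F\quad\text{for } j=1,\dots,q,
\]
then $q\le3n^3d^2$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_1+i\lambda_2$, $\omega=\omega_1+i\omega_2$ and $L=l_1\lambda_1+l_2\lambda_2$. Let $\mathcal F$ be the space of real polynomials which have degree at most $nd$ in $(\lambda_1,\lambda_2)$ and are homogeneous of degree $n$ in $(\omega_1,\omega_2)$. Then $F\in\mathcal F$. For any $(\lambda^0,\omega^0)\in\CC\times\TT$, the three elements
\[
(\lambda_s-\lambda_s^0)\big(\Re(\omega\overline{\omega^0})\big)^n\quad(s=1,2),\qquad
\Im(\omega\overline{\omega^0})\big(\Re(\omega\overline{\omega^0})\big)^{n-1}
\]
of $\mathcal F$ vanish at $(\lambda^0,\omega^0)$, and their differentials span the cotangent space there. By parametric transversality, there is $\tilde F\in\mathcal F$ arbitrarily close to $F$ such that $e^L\tilde F$ is a Morse function on $\CC\times\TT$.

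If $\tilde F$ is close enough to $F$, then $e^L\tilde F$ has a local maximum in every $\cU_j$. These $q$ distinct points solve
\[
\partial_{\lambda_1}\tilde F+l_1\tilde F=0,\qquad
\partial_{\lambda_2}\tilde F+l_2\tilde F=0,\qquad
\omega_1\partial_{\omega_2}\tilde F-\omega_2\partial_{\omega_1}\tilde F=0 .
\]
The left-hand sides belong to $\mathcal F$. After homogenization in $(\lambda_1,\lambda_2)$, they give three equations of bidegree $(nd,n)$ on $\CC\mathbb P^2\times\CC\mathbb P^1$. Our critical points are nondegenerate, so the Jacobian of the system is nonsingular at them, and they are isolated complex solutions. They remain distinct there because their $\lambda$-coordinates differ. Theorem~\ref{thm:bezout} gives $q\le3(nd)^2n$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $n,d\ge1$ we have $h(n,d)\le3n^3d^2$ and $\nu(n,d)\le12n^3d^2$.
\end{theorem}

\begin{proof}
If the $O_j$ are holes, then $\partial\cU_j\subset\partial\cU(P)$, and Lemma~\ref{lem:count} applies with $L=0$.

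Let $\lambda_*$ be a notch. The axis of its outer sector makes an angle of at most $\pi/4$ with one of the four coordinate directions, and the half-opening is less than $\pi/4$. So one of the four functions $L=\pm\Re,\pm\Im$ satisfies, for some $c>0$,
\[
L(\lambda)\le L(\lambda_*)-c|\lambda-\lambda_*|\quad\text{for all $\lambda\notin W(P)$ near $\lambda_*$}.
\]
Take notches $\mu_1,\dots,\mu_q$ with the same $L$, and a common $c$. For small $r>0$ the sets $O_j:=\{\lambda\notin W(P)\mid|\lambda-\mu_j|<r\}$ are disjoint. At each point of $\partial\cU_j$, either $F=0$ or $L\le L(\mu_j)-cr$. But $\cU_j$ contains a point with $L>L(\mu_j)-cr/2$, and $F>0$ there. Hence Lemma~\ref{lem:count} applies to $tL$ for large $t$, and $q\le3n^3d^2$. It remains to sum over the four choices of $L$.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:holes}
Let $d\ge2$ and $n\ge39$, and let $k,m$ be given by \eqref{eq:km}. There is a polynomial in $\cM(n,d)$ whose numerical range has at least $k\lfloor m^3/2\rfloor$ holes and at least $km^3$ notches.
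\end{theorem}

\begin{proof}
By Remark~\ref{rem:pad}, it suffices to treat the size $18m+21$. Steps 1--3 deal with $d=2$.

\emph{Step 1: the choice of $p_1,p_2,p_3$.} We say that a polynomial \emph{alternates} on $t_0<\dots<t_m$ if its values at these points are nonzero and have alternating signs. Let $\theta_0:=\min_K\theta$.

Choose an admissible $p_1$ alternating on points $x_0<\dots<x_m$ of $(-\rho,\rho)$, and put $\eta_1:=\theta_0\min_j|r_1(x_j)|$. Next choose an admissible $p_2$ alternating on points $y_0<\dots<y_m$ of $(-\eta_1,\eta_1)$, and put $\eta_2:=\theta_0\min_j|r_2(y_j)|$. This determines $\gamma$. By Sard's theorem, we can choose an admissible $p_3$ with $m$ simple zeros in $(-\eta_2,\eta_2)$, all of which are regular values of $\gamma_2$. Then all zeros of $f$ are simple, and $p_3$ alternates on some points $z_0<\dots<z_m$ of $(-\eta_2,\eta_2)$.

By Proposition~\ref{prop:main}(ii), the values of $\gamma_1$ at the ends of each interval $[x_{j-1},x_j]$ have opposite signs and modulus at least $\eta_1$. So this interval contains $m+1$ successive points at which $\gamma_1$ takes the values $y_0,\dots,y_m$, in this or in the reverse order. We obtain $m^2$ intervals with disjoint interiors, at whose ends $\gamma_2$ has opposite signs and modulus at least $\eta_2$. Repeating the argument with $z_0,\dots,z_m$ gives $m^3$ intervals with disjoint interiors, at whose ends $f$ has opposite signs.

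Thus $f$ has at least $m^3$ zeros in $(-\rho,\rho)$. Its sign alternates on the intervals between consecutive zeros. After replacing $p_3$ by $-p_3$ if necessary, $f$ is positive on at least $\lfloor m^3/2\rfloor$ of these intervals.

\emph{Step 2: the holes.} Let $J$ be one of these open intervals, and put
\[
K_J:=\{(x,\zeta)\in K\mid x\in J,\ \varphi(x,\zeta)>0\}.
\]
This set contains $(x,\gamma(x))$ for all $x\in J$. By \eqref{eq:key} we have $\varphi\le0$ when $x$ is an end of $J$. If $|y|=\rho$ or $|z|=\rho$, then $\|\zeta-\gamma(x)\|\ge\rho/2$, and so $\varphi<0$ by \eqref{eq:key} and Proposition~\ref{prop:main}(iv). Hence $K_J$ is open, its closure lies in the interior of $K$, and $\varphi=0$ on its boundary.

It follows that $\Psi(K_J)$ is nonempty, bounded, and both open and closed in $\cU(P)$. So it contains a bounded component of $\cU(P)$. The sets $\Psi(K_J)$ are disjoint, and Lemma~\ref{lem:proj} gives at least $\lfloor m^3/2\rfloor$ holes.

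\emph{Step 3: the notches.} Let $x_*\in(-\rho,\rho)$ be a zero of $f$, and let $\lambda_*\in W(P)$ be as in Lemma~\ref{lem:tip}. By part (i) of that lemma, different zeros give different points $\lambda_*$. We show that $\lambda_*$ is a notch. Assume that $f'(x_*)>0$, the other case being symmetric.

Let $\mu\notin W(P)$ be close to $\lambda_*$. By Lemma~\ref{lem:tip}(iii) with $\delta=0$, we have $\mu=\lambda(x,\zeta)$ with $f(x)\ge\varphi(x,\zeta)>0$. By Lemma~\ref{lem:tip}(i), $x$ is close to $x_*$, and therefore $x>x_*$. The same statement gives $|\arg(\mu-\lambda_*)-\frac\pi2|\le\frac\pi6$. This provides an outer sector of opening $\pi/3$.

For the inner sector, consider the points
\[
v(s,t):=\big(x_*+s,\ \gamma(x_*+s)+(t,0)\big)
\]
for small real $s,t$. By \eqref{eq:K2} and $\|\gamma'\|\le\frac1{12}$, the partial derivatives of $\lambda(v(s,t))$ at the origin lie within $\frac12$ of $i$ and within $\frac14$ of $2$, respectively. So $(s,t)\mapsto\lambda(v(s,t))$ is a local diffeomorphism. By \eqref{eq:key}, we have $\varphi(v(s,t))>0$ when $s>0$ is small and $|t|<f'(x_*)s/(2C_0)$. The image of this sector lies in $\CC\setminus W(P)$ and contains a small open sector with vertex $\lambda_*$.

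\emph{Step 4: higher degrees.} Take an open disc containing $W(P)$, and hence its holes, and a point $a$ outside this disc. The preimage of the disc under $\lambda\mapsto\lambda^k+a$ consists of $k$ disjoint domains, each mapped conformally onto it. So the numerical range of $P(\lambda^k+a)$ has $k$ holes for each hole of $W(P)$ and $k$ notches for each notch. If $d$ is odd, we multiply this polynomial by $\lambda-b$, where $b$ lies in its numerical range. This does not change the numerical range.
\end{proof}

\begin{remark}
Apply \cite[Remark~3.14(ii)]{LLLP} to the family of all polynomials in $\cM(n,d)$, with $d\ge2$ and $n\ge39$. By Theorem~\ref{thm:holes}, the integer which bounds the number of nondifferentiable boundary points there must be at least $km^3$. Our matching upper bound concerns notches only.
\end{remark}

We close with the dependence on the degree. The example is in the spirit of Wilmshurst's harmonic polynomials with $d^2$ zeros \cite{Wilmshurst}.

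\begin{proposition}\label{prop:degree}
If $n\ge3$ and $d\ge7$, then $h(n,d)\ge(\lceil d/2\rceil-2)(\lceil d/2\rceil-3)$.
\end{proposition}

\begin{proof}
By Remark~\ref{rem:pad} we may take $n=3$. Let
\[
P(\lambda):=\diag\big(\lambda^d,(\lambda+1)^d,(\lambda-1)^d\big).
\]
For $\mu\ne0$, we have $1/\mu\in W(P)$ if and only if $0$ lies in the convex hull of $1$, $(1+\mu)^d$ and $(1-\mu)^d$. The numbers $s:=\arg(1+\mu)$ and $t:=-\arg(1-\mu)$ are the base angles of the triangle with vertices $-1,1,\mu$. They map the upper half-plane homeomorphically onto $\{s,t>0,\ s+t<\pi\}$. This region contains the squares
\[
|ds-2\pi j|\le\pi,\qquad|dt-2\pi l|\le\pi,
\]
for all integers $j,l\ge1$ with $j+l\le N:=\lceil d/2\rceil-2$.

On the boundary of such a square one of the numbers $(1\pm\mu)^d$ is negative, so $1/\mu\in W(P)$. At its centre both are positive, so $1/\mu\notin W(P)$. Hence each of the $N(N-1)/2$ squares yields a different hole. Complex conjugation yields as many again.
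\end{proof}

\begin{thebibliography}{99}

\bibitem{CNP} M.-T. Chien, H. Nakazato and P. Psarrakos, \emph{Point equation of the boundary of the numerical range of a matrix polynomial}, Linear Algebra Appl. \textbf{347} (2002), 205--217.

\bibitem{DK} D. D'Acunto and K. Kurdyka, \emph{Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials}, Ann. Polon. Math. \textbf{87} (2005), 51--61.

\bibitem{DP} S. T. Dinh and T. S. Pham, \emph{\L ojasiewicz-type inequalities with explicit exponents for the largest eigenvalue function of real symmetric polynomial matrices}, arXiv:1501.01419.

\bibitem{HMV} J. W. Helton, S. A. McCullough and V. Vinnikov, \emph{Noncommutative convexity arises from linear matrix inequalities}, J. Funct. Anal. \textbf{240} (2006), 105--191.

\bibitem{Kollar} J. Koll\'ar, \emph{An effective \L ojasiewicz inequality for real polynomials}, Period. Math. Hungar. \textbf{38} (1999), 213--221.

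\bibitem{LLLP} C. T. Le, G. M. Lee, Y. Lim and T. S. Pham, \emph{Perturbation of monic matrix polynomials}, arXiv:2603.00036 (2026).

\bibitem{LR} C.-K. Li and L. Rodman, \emph{Numerical range of matrix polynomials}, SIAM J. Matrix Anal. Appl. \textbf{15} (1994), 1256--1265.

\bibitem{MP} J. Maroulas and P. Psarrakos, \emph{The boundary of the numerical range of matrix polynomials}, Linear Algebra Appl. \textbf{267} (1997), 101--111.

\bibitem{Milnor} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. \textbf{15} (1964), 275--280.

\bibitem{MS} A. Morgan and A. Sommese, \emph{A homotopy for solving general polynomial systems that respects $m$-homogeneous structures}, Appl. Math. Comput. \textbf{24} (1987), 101--113.

\bibitem{Wilmshurst} A. S. Wilmshurst, \emph{The valence of harmonic polynomials}, Proc. Amer. Math. Soc. \textbf{126} (1998), 2077--2081.

\end{thebibliography}

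\end{document}
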